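\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\ints}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\moas}{\tilde{\mc O}_\infty}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Polyhedral Input-Saturated Output-Admissible Sets:\\ Finite Termination and Volume Guarantees\\ Without a Limit-Cycle Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives an algorithm that computes a safe and forward invariant convex polytope for an observable discrete-time linear system with saturated stabilizing feedback and polytopic output constraints. The algorithm terminates for any number of inputs and needs no assumption on limit cycles. Its output contains the usual, reference-tightened, maximal output admissible set, and all trajectories starting in it converge. For a small enough tuning parameter, its volume is at least a prescribed fraction, arbitrarily close to one, of the volume of every competing set. A competitor is any safe convex set, polyhedral or not, whose interior is forward invariant and which is carried into the maximal output admissible set through a prescribed number of nested convex sets. No contraction margin is required. Under a determinant condition, the requirement on the interior is automatic and the tuning parameter is explicit. Examples show that this requirement cannot be dropped in general, and that the gain over the largest SNS-invariant set can be arbitrarily large.
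\end{abstract}

\section{Introduction}
The Maximal Output Admissible Set (MOAS) of Gilbert and Tan \cite{GT} collects the initial conditions from which a linear closed loop never violates its constraints. It underlies the design of reference governors \cite{GDK}. A larger safe set results if the actuators are allowed to saturate \cite{CLG}, but that set need not be convex. Gautam and Nicotra \cite{GN} proposed a recursion for a polyhedral inner approximation, the Input-Saturated Output-Admissible Set (ISOAS). Their main result \cite[Prop.~3]{GN} treats one input. It states that the ISOAS is polyhedral, finitely determined, safe, and forward invariant, provided that it contains no limit cycle. This hypothesis concerns the set being computed, and the result does not compare the ISOAS with other convex invariant sets.

The closest earlier work is that of Alamo, Cepeda, Limon, and Camacho \cite{ACLC}. They require invariance under every combination of saturated and non-saturated inputs (SNS-invariance) and obtain nested polyhedra that converge to a convex estimate of the region of attraction. Extensions appear in \cite{FAC,HFG}. Piecewise-affine Lyapunov functions are constructed in \cite{Milani}, and the convex sets that induce Lyapunov functions are characterized in \cite{FPT}. The conditions in these works are stronger than the invariance of a single convex set. Exact backward reachability avoids this conservatism but returns non-convex unions of polytopes \cite{VS}. For general piecewise-affine programs, even the existence of a convex polyhedral safety invariant is undecidable \cite{Monniaux}.

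This paper solves the problem posed in \cite{GN} by a different algorithm, for any number of inputs and without the limit-cycle hypothesis. It also proves a volume guarantee (Theorem~\ref{thm:main}). The comparison is with the safe convex sets that have an invariant interior and reach the MOAS through $T$ nested convex layers. These sets may be curved, may touch the constraints, and may be larger than every SNS-invariant set by a factor exponential in $T$. The main difficulty is that they have no contraction margin, so a nearby polytope need not be invariant. Shrinking them uniformly does not help, since the MOAS must be retained. We show that they can be trimmed to have a margin proportional to the distance from the MOAS, and that such a margin forces a convex hull iteration to stop. For regulation problems with generic data, the layers and the invariant interior can be dispensed with if the MOAS is slightly tightened (Proposition~\ref{prop:generic}).

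Section II fixes the notation and Section III states the problem. Section IV adapts the recursion of \cite{ACLC} and proves a sharp geometric rate for it. Section V develops the expansion step and proves the main result. Section VI contains examples.

\section{Notation}
The symbol $\|\cdot\|$ is the maximum norm or its induced matrix norm, $\ball$ is its closed unit ball, and $\dist$ is the associated distance. We write $\Int$, $\conv$, and $\vol$ for interior, convex hull, and volume. Sums of sets are Minkowski sums, and $t\mc S=\{ts\mid s\in\mc S\}$. A polytope is a bounded intersection of finitely many closed half-spaces. The $k$-th iterate of a map $f$ is $f^k$, and $(a)_+=\max\{a,0\}$. Algorithms use exact arithmetic.

\section{Problem Setting}
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $x_k\in\reals^n$ and $u_k\in\reals^m$. Throughout the paper, $(A,C)$ is observable and a gain $K$ is given such that $\hat A=A-BK$ is Schur. The input lies in $\mc U=\prod_i[\underline u_i,\overline u_i]$, where $\underline u_i<0<\overline u_i$. The output must remain in a polytope $\mc Y$ with $0\in\Int\mc Y$.

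Equilibria are parameterized by a reference $r\in\reals^p$. The matrices $G_x,G_u$ satisfy $(A-I)G_x+BG_u=0$, and $r\mapsto(G_xr,G_ur)$ is injective. The case $p=0$ is regulation to the origin, and \cite{GN} has $m=p=1$. For a fixed $\epsilon\in(0,1)$, let
\[
\mc R_\epsilon=(1-\epsilon)\{r\mid G_ur\in\mc U,\ (CG_x+DG_u)r\in\mc Y\}.
\]
This set has the origin in its interior and is bounded by observability. We put $z=(x,r)\in\reals^d$, with $d=n+p$, and define the command
\[
v(z)=G_ur-K(x-G_xr).
\]

\subsection{Maximal Output Admissible Set}
The MOAS $\moas$ consists of the points $z$ with $r\in\mc R_\epsilon$ for which the linear law $u=v(z)$ gives $u_k\in\mc U$ and $y_k\in\mc Y$ for all $k\in\ints$. We call the input limits \emph{active} if deleting the conditions $u_k\in\mc U$, with $\mc R_\epsilon$ unchanged, enlarges this set.

Choose a norm $|\cdot|_*$ and $\lambda\in[0,1)$ such that $|\hat Ae|_*\le\lambda|e|_*$, and set
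\[
\mc E_a=\{z\mid |x-G_xr|_*\le a,\ r\in\mc R_\epsilon\}.
\]
Since $\epsilon>0$, the norm can be scaled so that $\mc E_1\subseteq\moas$. In particular, $0\in\Int\moas$. The constraints of the first $n$ steps bound $z$, so the linear trajectory enters $\mc E_1$ within a uniformly bounded time. Hence $\moas$ is a polytope, as in \cite{GT}.

\subsection{Maximal Input-Saturated Output-Admissible Set}
Let $\sigma$ be the componentwise projection onto $\mc U$. The saturated closed loop and its output are
\[
f(z)=\bigl(Ax+B\sigma(v(z)),\,r\bigr),\qquad y(z)=Cx+D\sigma(v(z)).
\]
Its maximal admissible set over the references $\mc R_\epsilon$ is
\[
\Omega_\infty=\{z\mid r\in\mc R_\epsilon,\ y(f^k(z))\in\mc Y\ \ \forall k\in\ints\}.
\]
By observability, $x_0$ is a linear function of the first $n$ inputs and outputs, which are bounded. We can therefore compute $\beta>0$ and $\kappa>1$ with $\Omega_\infty\subseteq\beta\ball\cap\mc E_\kappa$. A set is \emph{safe} if it lies in
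\[
\mc X=\{z\in\beta\ball\mid r\in\mc R_\epsilon,\ y(z)\in\mc Y\}.
\]
A forward invariant set is safe exactly when it lies in $\Omega_\infty$.

Declaring each input lower-saturated, non-saturated, or upper-saturated covers $\reals^d$ by at most $3^m$ closed polyhedra, the \emph{saturation regions}. On each of them $f$ and $y$ are affine. The linear part of $f$ is
\[
M_\Lambda=\begin{bmatrix}A-B\Lambda K&B\Lambda(G_u+KG_x)\\0&I\end{bmatrix},
\]
where $\Lambda$ is diagonal with entries in $\{0,1\}$. Following the terminology for piecewise-affine maps \cite{Scholtes}, the loop is \emph{coherently oriented} if the $2^m$ numbers $\det(A-B\Lambda K)$ are non-zero and have the same sign. This is assumed only where stated. We fix $L\ge1$ that bounds all $\|M_\Lambda\|$ and, in the coherently oriented case, all $\|M_\Lambda^{-1}\|$. Thus $f$ is $L$-Lipschitz.

\begin{rmk}
An LQR gain $K=(R+B^\top PB)^{-1}B^\top PA$ gives a coherently oriented loop if $A$ is invertible and $R\succ0$ is diagonal. Indeed, $\det(A-B\Lambda K)/\det A$ is a principal minor of $(R+B^\top PB)^{-1}R$, and these minors are positive. This covers the first two examples of \cite{GN}. The third is also coherently oriented, with determinants $1.21$ and approximately $0.135$.
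\end{rmk}

\subsection{Problem Statement}
The goal of \cite{GN} is to compute, in finitely many steps, a safe and forward invariant polytope that contains $\moas$. We also ask that its trajectories converge and that its volume be nearly optimal in the following class.

\begin{dfn}
A \emph{seed} is a safe, forward invariant polytope $\mc Z$ with $0\in\Int\mc Z$. Given a seed and an integer $T\ge1$, a safe set $\mc C$ is \emph{$T$-layered} if there are compact convex sets
\begin{equation}\label{eq:layers}
\mc Z=\mc C_0\subseteq\mc C_1\subseteq\dots\subseteq\mc C_T=\mc C,\qquad f(\mc C_{k+1})\subseteq\mc C_k\quad(0\le k<T).
\end{equation}
It is \emph{regular} if $f(\Int\mc C)\subseteq\Int\mc C$.
\end{dfn}

The default seed is $\moas$. A layered set is forward invariant. Condition \eqref{eq:layers} says that it carries a lower semicontinuous quasi-convex Lyapunov function $V:\mc C\to[0,T]$, with zero set $\mc Z$ and $V(f(z))\le(V(z)-1)_+$. It holds for the result of any $T$-step backward recursion from $\mc Z$ through nested closed convex safe sets, however these are selected.

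\subsection{Solution Approach}
The method has two steps.
\begin{itemize}
\item \textbf{Propagate} constraints backward under a convex relaxation of the saturation. This optional step enlarges the seed.
\item \textbf{Expand} the seed toward target points under the exact dynamics. Every image that escapes the current polytope is added to it, together with a box whose size is proportional to its distance from the seed.
\end{itemize}

\section{Constraint Propagation}
Following \cite{ACLC}, let each input take any value between its saturated and non-saturated commands:
\[
\mc W(z)=\prod_{i=1}^m\bigl[\min\{v_i(z),\overline u_i\},\ \max\{v_i(z),\underline u_i\}\bigr].
\]
This box contains $v(z)$ and $\sigma(v(z))$, and it is a single point if $v(z)\in\mc U$. Define the monotone set map
\[
\Pi(\mc Q)=\{z\mid r\in\mc R_\epsilon,\ Cx+Du\in\mc Y,\ (Ax+Bu,r)\in\mc Q\ \ \forall u\in\mc W(z)\}
\]
and the recursion
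\begin{equation}\label{eq:rec}
\mc Q_0=\moas,\qquad\mc Q_{k+1}=\Pi(\mc Q_k).
\end{equation}
We call $\mc Q$ \emph{SNS-invariant} if $\mc Q\subseteq\Pi(\mc Q)$. Such a set is forward invariant and lies in $\Omega_\infty$. The union $\mc Q_\infty$ of all SNS-invariant sets is again SNS-invariant.

Apart from the reference and the output constraints, the recursion \eqref{eq:rec} and its polyhedrality come from \cite{ACLC}. The rate below uses the familiar device of mixing an invariant set with a contractive one \cite{BM}. Iteration bounds for linear control systems can be found in \cite{SDC}.

\begin{prop}\label{prop:sns}
Every $\mc Q_N$ is a seed, with $\moas\subseteq\mc Q_N$ and $f^N(\mc Q_N)\subseteq\moas$. The set $\mc Q_\infty$ is convex, and
\begin{equation}\label{eq:rate}
(1-q^N)\mc Q_\infty+q^N\mc E_1\subseteq\mc Q_N\subseteq\mc Q_\infty,\qquad q=\frac{\kappa-1}{\kappa-\lambda}<1.
\end{equation}
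If the input limits are active, then $\mc Q_N\ne\moas$ for all $N\ge1$.
\end{prop}
\begin{proof}
An inequality $a^\top z+b^\top u\le c$ holds for all $u\in\mc W(z)$ if and only if
\[
a^\top z+\sum_{i=1}^m\max\bigl\{b_iv_i(z),\ \min\{b_i\underline u_i,b_i\overline u_i\}\bigr\}\le c.
\]
This amounts to $2^m$ linear inequalities, so $\Pi$ maps polyhedra to polyhedra. No input saturates on $\moas$, so $\mc Q_0\subseteq\mc Q_1$. Monotonicity gives $\mc Q_k\subseteq\Pi(\mc Q_k)$ for all $k$. Together with $f(\mc Q_{k+1})\subseteq\mc Q_k$, this proves the first sentence and the upper bound in \eqref{eq:rate}.

The lower endpoints of $\mc W(z)$ are concave in $z$ and the upper endpoints are convex. Hence $\mc W((1-\theta)z+\theta z')\subseteq(1-\theta)\mc W(z)+\theta\mc W(z')$ for $\theta\in[0,1]$, which gives
\begin{equation}\label{eq:mix}
(1-\theta)\Pi(\mc Q)+\theta\Pi(\mc Q')\subseteq\Pi\bigl((1-\theta)\mc Q+\theta\mc Q'\bigr).
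\end{equation}
In particular, $(1-\theta)\mc Q_\infty+\theta\mc Q_\infty$ is SNS-invariant, so $\mc Q_\infty$ is convex.

The lower bound in \eqref{eq:rate} holds for $N=0$. Assume it for $N$, and put $\theta=q^N$. Since $(1-q)\kappa+q\lambda=1$, we have $(1-q)\mc Q_\infty+q\mc E_\lambda\subseteq\mc E_1$. Also $\mc E_1\subseteq\Pi(\mc E_\lambda)$. By \eqref{eq:mix},
\[
(1-q\theta)\mc Q_\infty+q\theta\mc E_1
\subseteq\Pi\bigl((1-q\theta)\mc Q_\infty+q\theta\mc E_\lambda\bigr)
\subseteq\Pi\bigl((1-\theta)\mc Q_\infty+\theta\mc E_1\bigr)\subseteq\mc Q_{N+1}.
\]

Finally, let the input limits be active. Choose $z\notin\moas$ with $r\in\mc R_\epsilon$ whose linear trajectory meets the output constraints. Let $t\in(0,1)$ be maximal with $tz\in\moas$. The trajectory of $tz$ never saturates, has outputs in $t\mc Y\subset\Int\mc Y$, and lies in $\Int\mc E_1$ at some time $k$. For $t'$ slightly larger than $t$, all trajectories from $t'z$ with inputs in $\mc W$ stay close to it up to time $k$. Thus $t'z\in\mc Q_k\setminus\mc Q_0$, which is impossible if $\mc Q_1=\mc Q_0$.
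\end{proof}

The set $\mc Q_{N+T}$ is $T$-layered over the seed $\mc Q_N$. It is regular, because \eqref{eq:mix} with $\mc Q'=\{0\}$ shows that $t\mc Q_{N+T}$ is invariant for $0\le t\le1$. The comparison class therefore includes the sets obtained by continuing this recursion.

\section{Set Expansion}
Fix a seed $\mc Z$ and a number $\alpha>0$ with $\alpha\ball\subseteq\mc Z$. For $\eta>0$, define the box
\[
\mc B_\eta(w)=w+\eta\dist(w,\mc Z)\,\ball.
\]
The \emph{nodes} of a polytope $\mc P$ are the vertices of its intersections with the saturation regions. Since $f$ and $y$ are affine on each region, $\mc P$ is safe if and only if its nodes are in $\mc X$. Likewise, $\mc P$ is forward invariant if and only if the images of its nodes are in $\mc P$.

Algorithm~\ref{alg:expand} looks for a safe invariant polytope containing the seed and a finite set of targets. Forward hull iterations with extrapolation go back to \cite{CH}, and invariant polytopes of linear systems are enlarged by adding vertices in \cite{ABL}. The particular feature here is that the added boxes shrink to points near $\mc Z$. This allows $f(\mc Z)$ to touch the constraints, as the image of the MOAS often does.

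\begin{algorithm}[ht]
\caption{Set Expansion}\label{alg:expand}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} seed $\mc Z$, finite set $\mc V\subset\reals^d$, parameter $\eta>0$
\State $\mc P\gets\conv(\mc Z\cup\mc V)$
\While{$\mc P$ is safe}
\State \textbf{if} $f(\mc P)\subseteq\mc P$ \textbf{then return} $\mc P$
\State Choose a node $z$ of $\mc P$ with $w=f(z)\notin\mc P$
\State $\mc P\gets\conv(\mc P\cup\mc B_\eta(w))$
\EndWhile
\State \textbf{return} failure
\end{algorithmic}
\end{algorithm}

\subsection{Termination}
The boxes can be arbitrarily small, so a packing argument does not apply. We use Dickson's lemma \cite{Dickson}: every sequence in $\ints^\nu$ has a subsequence that is non-decreasing in each coordinate.

\begin{lmm}\label{lmm:dickson}
Let $\eta>0$, and let $(w_j)$ be a bounded infinite sequence of points outside $\mc Z$. There are indices $i<j$ with $w_j\in\conv(\mc Z\cup\mc B_\eta(w_i))$.
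\end{lmm}
\begin{proof}
Let $\zeta_1,\dots,\zeta_\nu$ be the vertices of $\mc Z$. Put $s_j=\dist(w_j,\mc Z)>0$, and let $M$ bound all $s_j$ and $\|w_j\|$. Write $w_j=\sum_\ell a_{j\ell}\zeta_\ell+s_je_j$, with convex weights $a_{j\ell}$ and $\|e_j\|=1$. Setting $n_{j\ell}=\lfloor a_{j\ell}/s_j\rfloor$ gives, in $\reals^{d+1}$,
\[
\frac{(w_j,1)}{s_j}=\sum_\ell n_{j\ell}\,(\zeta_\ell,1)+b_j,
\]
where the sequence $(b_j)$ is bounded.

Choose $\gamma>0$ with $2M\gamma\le1$ and $2(1+M)\gamma\le\eta$. Pass to a subsequence on which $b_j$ converges, and apply Dickson's lemma. This yields $i<j$ such that $n_{i\ell}\le n_{j\ell}$ for all $\ell$ and $b_j-b_i=(c,c_0)$ has norm at most $\gamma$. Then $1+s_ic_0\ge1/2$, and $w'=(w_i+s_ic)/(1+s_ic_0)$ satisfies
\[
\|w'-w_i\|=\frac{s_i\|c-c_0w_i\|}{1+s_ic_0}\le2(1+M)\gamma s_i\le\eta s_i.
\]
Thus $w'\in\mc B_\eta(w_i)$. Moreover,
\[
(w_j,1)=\frac{s_j(1+s_ic_0)}{s_i}\,(w',1)+\sum_\ell s_j(n_{j\ell}-n_{i\ell})\,(\zeta_\ell,1).
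\]
The coefficients are non-negative, and the last coordinate shows that they sum to one.
\end{proof}

\begin{prop}\label{prop:term}
Algorithm~\ref{alg:expand} stops for every input. Any polytope it returns is safe, forward invariant, and contains $\mc Z\cup\mc V$. Suppose that a safe convex set $\mc C'\supseteq\mc Z\cup\mc V$ satisfies
\begin{equation}\label{eq:margin}
\mc B_\eta(f(z))\subseteq\mc C'\qquad\forall z\in\mc C'.
\end{equation}
Then the algorithm returns a polytope contained in $\mc C'$.
\end{prop}
\begin{proof}
An infinite run would select points $w_0,w_1,\dots$ in the bounded set $f(\beta\ball)$. When $w_j$ is selected, it lies outside the current polytope. That polytope contains $\mc Z$ and every $\mc B_\eta(w_i)$ with $i<j$, which contradicts Lemma~\ref{lmm:dickson}. The properties of a returned polytope follow from the two tests and from the fact that $\mc P$ only grows. Under \eqref{eq:margin}, induction gives $\mc P\subseteq\mc C'$ at every step, so the safety test never fails.
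\end{proof}

\subsection{Approximation of Layered Sets}
A layered set $\mc C$ need not satisfy \eqref{eq:margin}. When $\mc C$ is regular, we construct a large subset that does. Define the depth
\[
\rho(z)=\dist(z,\reals^d\setminus\mc C).
\]
It is $1$-Lipschitz. For $z\in\mc C$, it is the largest $t$ with $z+t\ball\subseteq\mc C$, so it is concave on $\mc C$.

\begin{lmm}\label{lmm:depth}
Let $\mc C$ be $T$-layered. If $\mc C$ is regular, there is $\mu\in(0,1]$ such that
\begin{equation}\label{eq:depth}
\rho(f(z))\ge\mu\rho(z)\qquad\forall z\in\mc C.
\end{equation}
If the loop is coherently oriented, then $\mc C$ is regular and \eqref{eq:depth} holds with $\mu=1/L$.
\end{lmm}
\begin{proof}
Let $\mc C$ be regular. Call a sequence $z_j\in\Int\mc C$ \emph{bad} if $\rho(f(z_j))/\rho(z_j)\to0$. If no $\mu$ exists, some saturation region contains a bad sequence. Among all faces of saturation regions, including the regions themselves, choose a face $\mc F$ of least dimension that contains a bad sequence $(z_j)$.

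Suppose that $\dist(z_j,\mc F')/\rho(z_j)\to0$ along a subsequence, for a proper face $\mc F'$ of $\mc F$. Since $\rho$ and $f$ are Lipschitz, the nearest points in $\mc F'$ would eventually form a bad sequence, contrary to the choice of $\mc F$. There are finitely many faces. Hence there is $c\in(0,1]$ such that, for large $j$, every point of the affine hull of $\mc F$ within distance $c\rho(z_j)$ of $z_j$ lies in $\mc F$.

Put $a_j=c\rho(z_j)/(2\beta)\le1$. For large $j$, the point $z_j'=z_j+a_j(z_j-z_1)$ lies in $\mc F\cap\mc C$, and $z_j=(z_j'+a_jz_1)/(1+a_j)$. The map $f$ is affine on $\mc F$ and sends $\mc C$ into $\mc C$. Concavity gives
\[
\rho(f(z_j))\ge\frac{a_j}{1+a_j}\,\rho(f(z_1))\ge\frac{c\,\rho(f(z_1))}{4\beta}\,\rho(z_j).
\]
Regularity gives $\rho(f(z_1))>0$, so the sequence is not bad. This contradiction proves the first claim.

Now let the loop be coherently oriented. For any $z,z'$, we have $f(z)-f(z')=M_\Lambda(z-z')$ for some diagonal $\Lambda$ with entries in $[0,1]$. The determinant of $M_\Lambda$ is affine in each of these entries, so it does not vanish on $[0,1]^m$. By compactness, $\|f(z)-f(z')\|$ is at least a fixed positive multiple of $\|z-z'\|$. Thus $f$ is injective with closed image. By invariance of domain, it is a homeomorphism of $\reals^d$. Its inverse is continuous and piecewise affine, with linear parts $M_\Lambda^{-1}$ for zero-one matrices $\Lambda$, and is therefore $L$-Lipschitz. For $z\in\mc C$, this gives
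\[
f(z)+\frac{\rho(z)}{L}\,\ball\subseteq f\bigl(z+\rho(z)\ball\bigr)\subseteq\mc C,
\]
which is \eqref{eq:depth} and implies regularity.
\end{proof}

\begin{prop}\label{prop:complete}
Let $\mc C$ be regular and $T$-layered, with $\mu$ as in Lemma~\ref{lmm:depth}. Let $\delta\in(0,1)$, let $\mc V\subset(1-\delta)\mc C$ be finite, and let
\[
0<\eta\le\frac{\delta\alpha}{\beta}\Bigl(\frac{\mu}{3L}\Bigr)^T.
\]
Then Algorithm~\ref{alg:expand} returns a forward invariant polytope $\mc P$ with $\mc Z\cup\mc V\subseteq\mc P\subseteq\mc C$.
\end{prop}
\begin{proof}
For $0\le k\le T$, put
\[
\Delta_k(z)=\dist(z,\mc C_k),\qquad\eta_k=\frac{\delta\alpha}{\beta}\Bigl(\frac{\mu}{3L}\Bigr)^{T-k}\le1,
\]
and define
\[
\mc C'=\{z\in\mc C\mid\rho(z)\ge\eta_k\Delta_k(z)\text{ for }0\le k\le T\}.
\]
This set is convex, since $\rho$ is concave and each $\Delta_k$ is convex. It contains $\mc Z$, where all $\Delta_k$ vanish. It also contains $(1-\delta)\mc C$. Indeed, $(1-\delta)\mc C+\delta\alpha\ball\subseteq\mc C$ gives $\rho\ge\delta\alpha$ there, while $\Delta_k(z)\le\|z\|\le\beta$.

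It remains to check \eqref{eq:margin}. Let $z\in\mc C'$ and $w=f(z)$. For $k<T$, the inclusion $f(\mc C_{k+1})\subseteq\mc C_k$ gives $\Delta_k(w)\le L\Delta_{k+1}(z)$. Consequently,
\[
\rho(w)\ge\mu\rho(z)\ge\mu\eta_{k+1}\Delta_{k+1}(z)\ge\frac{\mu\eta_{k+1}}{L}\Delta_k(w)=3\eta_k\Delta_k(w).
\]
The bound $\rho(w)\ge3\eta_k\Delta_k(w)$ also holds for $k=T$, because $\Delta_T(w)=0$. Since $\eta\le\eta_0$, every $w'\in\mc B_\eta(w)$ satisfies $\|w'-w\|\le\rho(w)/3$. Therefore $w'\in\mc C$ and, for every $k$,
\[
\eta_k\Delta_k(w')\le\eta_k\Delta_k(w)+\|w'-w\|\le\tfrac23\rho(w)\le\rho(w').
\]
Thus $w'\in\mc C'$, and Proposition~\ref{prop:term} applies.
\end{proof}

The set $\mc C$ and its layers appear only in the proof. To cover given operating points, one runs Algorithm~\ref{alg:expand} on those points, without knowing $\mc C$.

\subsection{Main Result}
Algorithm~\ref{alg:main} takes its targets from a grid and keeps the best outcome.

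\begin{algorithm}[ht]
\caption{ISOAS With a Volume Guarantee}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} seed $\mc Z$, integer $T\ge1$, tolerance $\delta\in(0,1)$, parameter $\eta>0$
\State $\mc G\gets\beta\ball\cap\frac{\delta\alpha}{2}\mathbb Z^d$, \quad $\tilde\Omega\gets\mc Z$
\For{each $\mc V\subseteq\mc G$}
\State Run Algorithm~\ref{alg:expand} on $(\mc Z,\mc V,\eta)$
\If{it returns $\mc P$ with $f^T(\mc P)\subseteq\mc Z$ and $\vol\mc P>\vol\tilde\Omega$}
\State $\tilde\Omega\gets\mc P$
\EndIf
\EndFor
\State \textbf{return} $\tilde\Omega$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Under the standing assumptions of Section III, fix a seed $\mc Z$, an integer $T\ge1$, and $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] For every $\eta>0$, Algorithm~\ref{alg:main} stops and returns a safe, forward invariant polytope $\tilde\Omega$ with $f^T(\tilde\Omega)\subseteq\mc Z\subseteq\tilde\Omega\subseteq\Omega_\infty$.
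\item[(b)] If $\mc Z=\mc Q_N$ with $N\ge0$, then $\tilde\Omega$ contains $\moas$ and $(1-q^N)\mc Q_\infty$. Every trajectory from $\tilde\Omega$ enters $\moas$ within $N+T$ steps and satisfies $x_k\to G_xr$. The inclusion of $\moas$ is strict if $N\ge1$ and the input limits are active.
\item[(c)] There is $\eta^*>0$ such that, for every $\eta\in(0,\eta^*]$,
\begin{equation}\label{eq:opt}
\vol\tilde\Omega\ge(1-\delta)^d\vol\mc C
\end{equation}
for every regular $T$-layered set $\mc C$ over $\mc Z$.
\item[(d)] If the loop is coherently oriented, then (c) holds for all $T$-layered sets over $\mc Z$, with
\[
\eta^*=\frac{\delta\alpha}{2\beta\,(3L^2)^T}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
We take the claims in order.\medskip

$\bullet$ \textbf{Finitely Determined:} The grid is finite, and each call of Algorithm~\ref{alg:expand} stops by Proposition~\ref{prop:term}. The test $f^T(\mc P)\subseteq\mc Z$ is also finite. Splitting along the saturation regions at each step expresses $f^T(\mc P)$ as a finite union of polytopes.\medskip

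$\bullet$ \textbf{Polyhedral, Safe, and Forward Invariant:} The output is $\mc Z$ or an accepted result of Algorithm~\ref{alg:expand}. Proposition~\ref{prop:term} and the acceptance test prove (a).\medskip

$\bullet$ \textbf{Convergent:} On $\moas$, the error $x-G_xr$ evolves under the Schur matrix $\hat A$. Part (b) thus follows from (a) and Proposition~\ref{prop:sns}, since $0\in\mc E_1$.\medskip

$\bullet$ \textbf{Nearly Optimal:} For a regular $T$-layered set $\mc C$, let $\mc V(\mc C)=\mc G\cap(1-\delta/2)\mc C$. If $z\in(1-\delta)\mc C$, a closed grid cell containing $z$ lies in $z+\frac{\delta\alpha}{2}\ball\subseteq(1-\delta/2)\mc C$. Hence
\begin{equation}\label{eq:grid}
(1-\delta)\mc C\subseteq\conv\mc V(\mc C).
\end{equation}
Only finitely many sets $\mc V$ have the form $\mc V(\mc C)$. For each of them, choose one regular $T$-layered set $\mc C_{\mc V}$ that produces it. Proposition~\ref{prop:complete}, with tolerance $\delta/2$, gives a positive threshold for $\mc C_{\mc V}$. Let $\eta^*$ be the least of these thresholds.

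Now let $\eta\le\eta^*$, let $\mc C$ be any regular $T$-layered set, and put $\mc V=\mc V(\mc C)$. The call with targets $\mc V$ returns $\mc P\subseteq\mc C_{\mc V}$, so $f^T(\mc P)\subseteq\mc Z$. By \eqref{eq:grid}, $\mc P$ contains $(1-\delta)\mc C$. Since $\vol\tilde\Omega\ge\vol\mc P$, this proves (c).

Under coherent orientation, Lemma~\ref{lmm:depth} shows that every $T$-layered set is regular with $\mu=1/L$. All the thresholds can then be taken equal to the value in (d).
\end{proof}

\begin{rmk}
Whenever the recursion of \cite{GN} delivers a safe invariant polytope containing $\moas$, that polytope can serve as the seed. The output then contains it.
\end{rmk}

\begin{rmk}
Theorem~\ref{thm:main} makes no claim of efficiency. Lemma~\ref{lmm:dickson} gives no iteration count, and Algorithm~\ref{alg:main} makes $2^{|\mc G|}$ calls. Without coherent orientation, the proof gives no formula for $\eta^*$, although (a) and (b) hold for every $\eta$.
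\end{rmk}

\subsection{Generic Regulation Problems}
For $p=0$, layers and regularity are unnecessary outside a countable set of plants on each ray. The cost is that the seed must lie in the interior of the competing set.

\begin{prop}\label{prop:generic}
Let $p=0$. Consider the plants $(tA,tB)$ with $t>0$ and $t\hat A$ Schur, keeping $C,D,K,\mc U,\mc Y$ fixed. Their closed-loop maps are $f_t=tf$. For all but countably many $t$, and for every seed $\mc Z$, horizon $T$, and tolerance $\delta$, there is $\eta^*>0$ with the following property. If $0<\eta\le\eta^*$, then \eqref{eq:opt} holds for every safe, forward invariant, compact convex set $\mc C$ such that
\[
\mc Z\subset\Int\mc C,\qquad f_t^T(\mc C)\subset\Int\mc Z.
\]
\end{prop}
\begin{proof}
The output map $y$ does not depend on $t$. Let $\mathfrak K_t$ be the family of compact convex sets $\mc C\ni0$ with $y(\mc C)\subseteq\mc Y$ and $tf(\mc C)\subseteq\mc C$. Fix a countable base of the Hausdorff topology on non-empty compact convex sets. For each member $U$ of this base, discard the value $\sup\{s>0\mid\mathfrak K_s\cap U\ne\emptyset\}$ if it is a real number.

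Let $t$ be a remaining value and let $\mc C$ be as in the statement. Then $\mc C\in\mathfrak K_t$, so every neighborhood of $\mc C$ contains some $\mc C'\in\mathfrak K_s$ with $s>t$. The compact set $\mc Z\cup\mc V(\mc C)$ lies in $\Int\mc C$. For a small enough neighborhood, we therefore have $\mc Z\cup\mc V(\mc C)\subseteq\mc C'$ and $f_t^T(\mc C')\subseteq\mc Z$. Moreover,
\[
f_t(\mc C')+(1-t/s)\alpha\ball\subseteq(t/s)\mc C'+(1-t/s)\mc C'=\mc C'.
\]
Thus $\mc C'$ is invariant and safe for $f_t$, and it satisfies \eqref{eq:margin} whenever $\eta\le(1-t/s)\alpha/\beta$. By Proposition~\ref{prop:term}, the call with targets $\mc V(\mc C)$ returns $\mc P\subseteq\mc C'$, and $f_t^T(\mc P)\subseteq\mc Z$. As in Theorem~\ref{thm:main}(c), take the least threshold over one representative of each target set, and apply \eqref{eq:grid}.
\end{proof}

Take the seed $(1-\delta)\moas$. The proposition then covers every safe, invariant, compact convex set that contains $\moas$ and whose trajectories converge to the origin, once $T$ is large enough for that set. Such a $T$ exists because the origin is locally exponentially stable, so convergence is uniform on compact sets.

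\section{Examples}
All three examples have $p=0$, $C=I$, and $D=0$, and can be checked by hand.

\subsection{A Limit Cycle and the Sharpness of the Rate}
Let $A=K=-2$, $B=1$, $\mc U=[-1,1]$, and $\mc Y=[-2,2]$. Then $|f(x)|=(2|x|-1)_+$, so $\Omega_\infty=[-1,1]$. This set contains the two-cycle $\{-1,1\}$. For $0\le a\le1$, we have $\Pi([-a,a])=\frac{1+a}{2}[-1,1]$. Hence
\[
\moas=[-\tfrac12,\tfrac12],\qquad\mc Q_N=(1-2^{-N-1})[-1,1],\qquad\mc Q_\infty=\Omega_\infty.
\]
With $|x|_*=2|x|$, $\lambda=0$, and $\kappa=2$, the lower bound in \eqref{eq:rate} is an equality for every $N$.

\subsection{Comparison With Earlier Sets}
Given $T\ge1$, let $\mc U=[-1,1]$, $\mc Y=\ball\subset\reals^3$, and
\[
x_1^+=\frac{x_1+\sigma(2^Tx_2)}{2},\qquad
\begin{bmatrix}x_2^+\\x_3^+\end{bmatrix}=A_2\begin{bmatrix}x_2\\x_3\end{bmatrix},\qquad
A_2=\begin{bmatrix}1/4&1/4\\0&1/2\end{bmatrix}.
\]
The loop is coherently oriented, since $\det A=\det\hat A=1/16$. The cube $\ball$ is invariant. Also $\moas=[-1,1]\times\mc O$, where $\mc O$ is an $A_2$-invariant polygon containing $2^{-T}[-1,1]^2$. As $\|A_2\|=1/2$, the sets
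\[
\mc C_k=\{x\in\ball\mid A_2^k(x_2,x_3)^\top\in\mc O\}
\]
make the cube $T$-layered over $\moas$. Theorem~\ref{thm:main}(d) gives $\vol\tilde\Omega\ge8(1-\delta)^3$.

From an initial state with $x_2=0$, the \emph{linear} loop has first coordinate $x_1/4+2^Tx_3/8$ after two steps. Admissibility of this prediction forces $|x_3|\le10\cdot2^{-T}$. The set $\mc Q_\infty$ imposes this condition. So does the ISOAS of \cite{GN} at $r=0$, because these states lie strictly inside the non-saturated region, where \cite[Eq.~(26)]{GN} enforces all linear predictions. The section $x_2=0$ of either set thus has area at most $40\cdot2^{-T}$.

The set $\mc Q_\infty$ is convex and symmetric. By the Brunn--Minkowski inequality, no parallel section is larger than this central one. Therefore $\vol\mc Q_\infty\le80\cdot2^{-T}$, and
\[
\frac{\vol\tilde\Omega}{\vol\mc Q_\infty}\ge\frac{(1-\delta)^3}{10}\,2^T.
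\]

\subsection{Regularity Cannot Be Dropped}
This example uses the classical fact that no polygon with non-empty interior is invariant under a rotation $R$ by an irrational multiple of $\pi$. Write $x=(\xi,s)\in\reals^2\times\reals$, and let $\mc Y=[-1,1]^2\times[-M,8]$ with $M>5$. On $\mc Y$, define $f(\xi,s)=(2R\phi,\,g(s))$, where
\begin{align*}
\phi_i&=(\xi_i+s-3)_+-(s-3)_+,\qquad i=1,2,\\
g(s)&=8(-s-4)_+-8(-s-5)_+-4(s-1)_++6(s-2)_+-2(s-4)_+.
\end{align*}
This is a saturated closed loop. Each term has the form $b(k^\top x-c)_+=bk^\top x-b\min\{k^\top x,c\}$ with $c>0$. It is realized by an input with command $k^\top x$, upper limit $c$, and a lower limit that is never reached on $\mc Y$. The resulting matrix $\hat A$ is zero. Add three inputs with zero columns in $B$, commands $\xi_1,\xi_2,s$, and limits $\pm1/4$. Then $\moas=\frac14\ball$.

Consider the convex sets
\begin{gather*}
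\mc C_3=\bigl\{x\in\mc Y\mid\|\xi\|_2\le\min\{1,(8-s)/12\}\bigr\},\\
\mc C_2=\mc C_3\cap\{s\ge-4\},\qquad\mc C_1=\mc C_2\cap\{s\le1\},\qquad\mc C_0=\moas.
\end{gather*}
On $\mc Y$, we have $|\phi_i|\le|\xi_i|$, and $\phi=0$ if $s\le2$. For $s\ge2$, we have $g(s)\le2s-8$, so points of $\mc C_3$ satisfy
\[
\|2R\phi\|_2\le\frac{16-2s}{12}\le\min\Bigl\{1,\frac{8-g(s)}{12}\Bigr\}.
\]
Finally, $g$ takes values in $[-4,8]$, takes values in $[-4,0]$ for $s\ge-4$, and vanishes on $[-4,1]$. Thus $\mc C_3$ is $3$-layered. Its volume is at least $\pi(M-4)$.

Let $\mc P\supseteq\moas$ be a safe, forward invariant polytope, and suppose that it has a point with $s\le-5$. The image of that point is $(0,8)$. If $(\xi,0)\in\mc P$, convexity gives $(\xi/2,4)\in\mc P$, and invariance gives $(R\xi,0)\in\mc P$. The section $s=0$ of $\mc P$ is then an $R$-invariant polygon with non-empty interior, which is impossible. Hence $\mc P\subseteq\{s>-5\}$ and $\vol\mc P\le52$. Letting $M\to\infty$ shows that, without regularity, polytopes cannot attain any fixed fraction of the volume of a layered set.

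\section{Conclusion}
A safe, forward invariant polytope that contains the MOAS and has convergent trajectories can be computed in finite time, for any number of saturated inputs and with no assumption on limit cycles. Its volume can be made nearly optimal among regular convex sets with a prescribed number of layers. For coherently oriented loops, regularity is automatic and the tuning parameter is explicit. Sets without layers are covered here only for generic regulation problems. Extending that result to tracking, and bounding the number of expansion steps, remain open.

\end{document}
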